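\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\title{Polynomial-Time Estimation in the\\ Sparse Popularity Adjusted Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Popularity Adjusted Block Model (PABM) describes a network with $n$ nodes and $K$ communities
by $nK$ parameters, many of which may be zero. The estimators known to exploit this description in
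general require a search over all partitions. Efficient low-rank methods see a matrix of rank $K^2$,
and their guarantees pay for $nK^2$ parameters. We construct a polynomial-time estimator, free of
tuning parameters, that avoids this loss. Let every node be active in at most $m\le K$ communities,
and let $V$ be the expected number of edges. With no further assumptions, the estimator is
consistent once $V\gg nm\ln^3 n$, while no estimator is uniformly consistent when $V=O(nm)$.
Its $\ell_1$ error attains the minimax rate $\sqrt{nmV}$, up to a logarithmic factor, if $m$ is
bounded. It also does so if the communities are balanced and the largest probability in each block
is comparable with the average in that block. The zeros may be located anywhere, and the
communities need not be identifiable.
\end{abstract}

%=====================================================================
\section{Introduction}

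\subsection{Block Models with Popularity Parameters}

Consider an undirected network on $n$ nodes with adjacency matrix $A$. The entries $A_{ij}$, $i<j$,
are independent Bernoulli variables with means $(P_*)_{ij}$. A block model assigns node $i$ to a
community $c_i\in\{1,\ldots,K\}$ and restricts the form of the blocks of $P_*$.

In the Stochastic Block Model (SBM), the blocks are constant. The Popularity Adjusted Block Model
(PABM) of \citet{SC18} requires only that they have rank at most one. Its probability matrices are
\begin{equation}\label{eq:pabm}
\Theta_{ij}=\Lambda_{i,c_j}\,\Lambda_{j,c_i},\qquad \Lambda\in[0,1]^{n\times K},
\end{equation}
where $\Lambda_{i,l}$ is the popularity of node $i$ in community $l$.

\citet{NPR21} observed that \eqref{eq:pabm} accommodates \emph{structural sparsity}: a node may have
zero popularity in some communities and still be well connected to the others. For this sparse PABM
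they introduced a penalized least squares estimator. Its squared Frobenius error is at most of the order
\begin{equation}\label{eq:npr}
n\ln K+|J|\ln(nKe/|J|),
\end{equation}
where $J$ is the support of $\Lambda$. The statistical cost of the model is thus governed by the
number of nonzero popularities. The non-sparse case was studied by \citet{NRP21}.

\subsection{Computation in Block Models}

The estimator behind \eqref{eq:npr} optimizes over all partitions of the nodes. In practice,
\citet{NPR21} replace it by sparse subspace clustering, for which no such bound is proved. This
leaves open whether the economy of the PABM is available to any efficient procedure. There is reason
for doubt. Already in the SBM with many communities, low-degree polynomial estimators fail to attain
the minimax rate \citep{LG24}.

The efficient methods with guarantees rely on the fact that $\Theta$ has rank at most $K^2$.
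\citet{KTT23} and \citet{YLLX25} recover the communities from a spectral embedding of dimension $K^2$,
under conditions that make the rank exactly $K^2$. \citet{DLGT25} study the optimal clustering error
and also advocate $K^2$ eigenvectors.

Without conditions on the spectrum, the best guarantees we know of are those for general low-rank
probability matrices \citep{JO20,CKT24}. Up to logarithmic factors, they give a relative $\ell_1$
error $\epsilon$ from $nK^2/\epsilon^2$ edges. This exceeds the parameter count by a factor of at
least $K$, and it does not improve when $\Lambda$ is sparse. If all probabilities were of the same
order, one could instead fit a low-rank matrix on the logarithmic scale, as in \citet{DPBW14} and
\citet{MMY20}. The bounds in those papers deteriorate with the range of the log-odds, and a single
structural zero makes this range infinite.

In this paper we show that the extra factor $K$ is not the price of efficiency. Let each row of
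$\Lambda$ have at most $m$ nonzero entries, and let $V$ be the expected number of edges. Suppose that
$\varepsilon=(nm\ln^3n/V)^{1/2}\le1$. We construct a polynomial-time estimator $\hat P$, whose only
input is $A$, such that
\begin{equation}\label{eq:intro}
V^{-1}\,\EE\|\hat P-P_*\|_1\le C\min\left\{\sqrt\varepsilon,\ \ m\,\varepsilon,\ \ \kappa\sqrt\beta\,\varepsilon\right\}.
\end{equation}
Here $\kappa$ is the largest ratio between the maximal and the average entry of a nonzero block. The
factor $\beta$ never exceeds $K/m$, and it is bounded for balanced communities.

The minimax relative error is at least of the order $(nm/V)^{1/2}$. Hence, up to logarithmic factors,
the first term in \eqref{eq:intro} shows that \emph{every} sparse PABM can be learned efficiently from
the smallest possible number of edges. The other two terms give the minimax rate itself at both ends
of the sparsity range. One end is where each node is active in a few communities. The other is where a
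constant fraction of each nonzero block is active. In particular, if $\kappa$ is bounded, then
$nK\ln^3 n/\epsilon^2$ edges suffice for any $K$ and any community sizes.

Our estimator does not cluster the nodes. It predicts the entries of $A$ one at a time, so as to pass
a collection of matrix-valued tests. The forecasting machinery is known. It combines defensive
forecasting \citep{VTS05,FH21,FP26}, applied to link prediction by \citet{DHIPT24}, with the matrix
exponential potentials of online matrix prediction \citep{HKS12,FRS18}. The new ingredient is a family
of \emph{switch tests}, built from the $2\times2$ minors of the current forecast. A single
semidefinite inequality for these tests forces the forecast to be nearly of rank one on the blocks of
the true partition, although that partition is never found.

Section~\ref{sec:est} describes the tests and the estimator. Section~\ref{sec:errors} states the upper
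and lower bounds and explains what remains open. All proofs are in Appendix~\ref{sec:app}.

%=====================================================================
\section{Estimation in Sparse PABM}\label{sec:est}

\subsection{Notation}

Throughout, $n\ge4$ and $L=\ln n$. The letter $C$ denotes positive absolute constants that may change
from line to line. Let $\calE$ be the set of the $N=n(n-1)/2$ unordered pairs of distinct nodes. We
write $X_e=X_{ij}=X_{ji}$ for $e=\{i,j\}$, and
\[
\|X\|_1=\sum_{e\in\calE}|X_e|,\qquad
\Hel^2(X,Y)=\sum_{e\in\calE}\big(\sqrt{X_e}-\sqrt{Y_e}\big)^2,\qquad V=\|P_*\|_1 .
\]
The loss $\|\hat P-P_*\|_1$ is the expected number of pairs on which optimally coupled networks drawn
from $\hat P$ and $P_*$ differ.

Products and functions of arrays indexed by pairs are taken entrywise, and $1_U$ is the indicator of a
set $U\subseteq\calE$. For other vectors, $\|\cdot\|_1$ and $\|\cdot\|$ are the $\ell_1$ and Euclidean
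norms. The $n\times n$ matrix $E_{ij}$ has a one in position $(i,j)$ and zeros elsewhere. The symbol
$\preceq$ denotes the semidefinite order.

\subsection{The Structure of the Probability Matrix}\label{sec:structure}

Let $\Theta$ be of the form \eqref{eq:pabm}, with nonempty communities $\calN_k=\{i:c_i=k\}$ of sizes
$n_k$ and clustering matrix $Z_{i,k}=\II(c_i=k)$. Formula \eqref{eq:pabm} also defines the diagonal of
$\Theta$. Let $J=\{(i,l):\Lambda_{i,l}>0\}$, and let
$\mu_{kl}=\sum_{i\in\calN_k}\sum_{j\in\calN_l}\Theta_{ij}$ be the mass of block $(k,l)$.

We describe $\Theta$ by the smallest numbers $m,D,\kappa\ge1$ such that, for all $i$ and $j$,
\begin{equation}\label{eq:params}
|\{l:\Lambda_{i,l}>0\}|\le m,\qquad |\{j'\ne i:\Theta_{ij'}>0\}|\le D,\qquad
\Theta_{ij}\le\kappa\,\frac{\mu_{c_ic_j}}{n_{c_i}n_{c_j}} .
\end{equation}
Then $|J|\le nm$ and
\begin{equation}\label{eq:beta}
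KD\le\beta\,nm,\qquad\text{where}\quad \beta=\min\Big\{\frac Kn\max_k n_k,\ \frac Km\Big\}\ge1 .
\end{equation}

The parameter $\kappa$ compares entries only within a block. Different blocks may have different orders
of magnitude, or vanish. Write $\Lambda^{(k,l)}=(\Lambda_{i,l})_{i\in\calN_k}$. Suppose that, in each
nonzero vector $\Lambda^{(k,l)}$, a proportion $\alpha$ of the entries are at least half of the largest
one. Then $\kappa\le4/\alpha^2$, whether the remaining entries are zero, tiny or moderate.

We use two properties of \eqref{eq:pabm}. First, $\ln\Theta_{ij}$ is a function of $(i,c_j)$ plus a
function of $(j,c_i)$. Second,
\begin{equation}\label{eq:switch}
\Theta_{ij}\Theta_{i'j'}=\Theta_{ij'}\Theta_{i'j}\qquad\text{whenever } c_i=c_{i'},\ c_j=c_{j'} .
\end{equation}
Thus two edges in the same block may switch their endpoints. Moves of this kind also underlie exact
goodness-of-fit tests for block models \citep{K24}. The following example explains why we do not begin
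by estimating the partition.

\begin{ex}\label{ex:cross}
Let $c$ and $c'$ be partitions into $K\ge2$ classes such that every class of $c$ meets every class of
$c'$. Let $\Gamma\in(0,1]^{K\times K}$ be invertible, and set $\Lambda_{i,l}=\Gamma_{c'_i,l}$ and
$\Lambda'_{i,l}=\Gamma_{l,c_i}$. Then
\[
\Lambda_{i,c_j}\Lambda_{j,c_i}=\Gamma_{c'_i,c_j}\Gamma_{c'_j,c_i}=\Lambda'_{i,c'_j}\Lambda'_{j,c'_i},
\]
so two unrelated partitions produce the same positive matrix. In both representations, the $K$
popularity vectors of each community are linearly independent. Hence this condition, which is
Assumption A1 of \citet{NPR21}, does not by itself identify the communities. The uniqueness assertion
in their Lemma~4 requires an additional hypothesis.
\end{ex}

\subsection{The Tests}\label{sec:tests}

Let $U\subseteq\calE$. A \emph{forecast} on $U$ is an array $Q\in[1/N,1]^U$. A \emph{square} in $U$ is
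an ordered quadruple $q=(i,j,i',j')$ of distinct nodes whose four \emph{sides} $\{i,j\}$, $\{i,j'\}$,
$\{i',j\}$, $\{i',j'\}$ belong to $U$. We write $e\in q$ if $e$ is a side of $q$. For an array $h$, put
\[
\Box h(q)=h_{ij}-h_{ij'}-h_{i'j}+h_{i'j'},\qquad \sigma(q)=\sign\big(\Box\ln Q\,(q)\big),
\]
with $\sign(0)=0$.

Let each node rank the pairs of $U$ that contain it by decreasing value of $Q$, breaking ties by a
fixed rule. Denote by $G_r$ the set of pairs ranked among the first $r$ by both endpoints. The graph
$G_r$ has degrees at most $r$. Define
\[
\omega_r(q)=\sigma(q)\ \min_{e\in q}Q_e\ \ \II(\text{all sides of $q$ lie in }G_r).
\]
The functions $\Box h$, $\sigma$ and $\omega_r$ change sign when $i$ and $i'$ are exchanged, and also
when $j$ and $j'$ are exchanged. They are unchanged when $(i,j,i',j')$ is replaced by $(j,i,j',i')$.
We set $\sigma=\omega_r=0$ on quadruples that are not squares in $U$.

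A \emph{test} assigns to each $U$, $Q$ and $e=\{i,j\}\in U$ a symmetric matrix $M_e(Q,U)$ of operator
norm at most one. We use the following tests.
\begin{itemize}
\item[(T1)] \emph{Scalar tests:} $M_e=1$, and $M_e=\ln(N^2Q_e)/(2\ln N)$.
\item[(T2)] \emph{The popularity test:}
$M_e=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)\otimes(E_{ij}+E_{ji})$.
\item[(T3)] \emph{Node switch tests}, one for each $r=1,2,4,\ldots$ below $4n$:
\[
M_e=r^{-1}\big(E_{ij}\otimes\Sigma_{ij}+E_{ji}\otimes\Sigma_{ij}^\top\big),\qquad
\Sigma_{ij}(i',j')=\omega_r(i,j,i',j')/Q_{ij}.
\]
The $n\times n$ matrix $\Sigma_{ij}$ has entries in $[-1,1]$. It has at most $r$ nonzero rows and at
most $r$ nonzero columns, so its norm is at most $r$.
\item[(T4)] \emph{The edge switch test:} $M_e=E_{ij}\otimes F_{ij}+E_{ji}\otimes F_{ij}^\top$. The
$n^2\times n^2$ matrix $F_{ij}$ has the entry $\sigma(i,j,i',j')$ in row $(i',j')$ and column $(j',i')$,
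for all $i',j'$, and zeros elsewhere.
\end{itemize}
Since $\Sigma_{ji}=\Sigma_{ij}^\top$ and $F_{ji}=F_{ij}^\top$, the tests do not depend on the order of
$i$ and $j$.

Let $\mathbf M_e(Q,U)$ be the block-diagonal matrix with one block $\theta M_e(Q,U)$ for every test and
every $\theta\in\{2^{-k}:1\le k\le\log_2(2n)\}$. Its dimension is at most $Cn^3L$, and its norm is at
most $1/2$.

\subsection{The Estimation Procedure}\label{sec:proc}

Draw a uniformly random ordering $e_1,\ldots,e_N$ of $\calE$. Let $T=\lfloor N/2\rfloor$ and
$U_t=\{e_t,\ldots,e_N\}$, and call $H=U_{T+1}$ the held-out set. Start with $S_0=0$. For $t=1,\ldots,T$,
perform the following steps.
\begin{enumerate}
\item For a forecast $Q$ on $U_t$ and $e\in U_t$, define
\[
g_e(Q)=\Tr\big[\exp(S_{t-1})\,\mathbf M_e(Q,U_t)\big]\big/\,\Tr\exp(S_{t-1})\ \in[-1/2,1/2].
\]
\item Let $Q^{(1)}\equiv1$. For $k<N^2$, obtain $Q^{(k+1)}$ by clipping each entry of
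$Q^{(k)}-g(Q^{(k)})/N$ to $[1/N,1]$. Draw $Q_t$ uniformly from the list $Q^{(1)},\ldots,Q^{(N^2)}$.
\item Read $A_{e_t}$, and set
\[
\Delta_t=Q_{t,e_t}-A_{e_t},\qquad Y_t=\Delta_t\,\mathbf M_{e_t}(Q_t,U_t),\qquad S_t=S_{t-1}+Y_t-Y_t^2 .
\]
\end{enumerate}
For $e\in H$, put $\hat P_e=\bar Q_e=T^{-1}\sum_{t\le T}Q_{t,e}$. Then run the procedure again with the
ordering reversed. The held-out set of the second run contains $\calE\setminus H$, and we use that run
to define $\hat P$ on $\calE\setminus H$.

The procedure consists of polynomially many operations on matrices of polynomial size, whatever the
value of $K$. Steps 1 and 2 use the set $U_t$, but they use neither its order nor the entries of $A$ on
it. Step 2 makes it impossible, on average, to profit by betting $g$ against the forecast. This keeps
$S_t$ small.

\begin{lem}\label{lem:pot}
There is a random variable $\lambda\ge0$ such that $S_T\preceq\lambda I$ and $\EE\lambda\le CL$. Moreover,
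\begin{equation}\label{eq:mass}
\EE\sum_{t\le T}\Delta_t^2\le\EE\sum_{t\le T}(Q_{t,e_t}+A_{e_t})\le C(V+L).
\end{equation}
\end{lem}

Evaluating the inequality $S_T\preceq\lambda I$ on suitable vectors gives the next statement. The
vectors may encode the unknown partition, since the procedure never uses them.

\begin{lem}\label{lem:test}
Let $M$ be one of the tests, and let $B,b>0$ be constants. Let $x_1,\ldots,x_d$ be vectors, possibly
random, such that $\sum_k\|x_k\|^2\le B$ and $\sum_k\|M_e(Q,U)x_k\|^2\le b$ for all $e$, $Q$, $U$. Then
\[
\EE\sum_{t\le T}\Delta_t\sum_k x_k^\top M_{e_t}(Q_t,U_t)\,x_k\le C\big(\sqrt{BbVL}+BL\big).
\]
\end{lem}

%=====================================================================
\section{The Errors of Estimation}\label{sec:errors}

The upper bounds are oracle inequalities. In Theorems~\ref{th:hel} and~\ref{th:l1}, the matrix $P_*$ is
arbitrary, and $\Theta$ is any matrix of the form \eqref{eq:pabm}, with parameters $K,m,D,\kappa$.
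For $a\ge1$, denote
\begin{equation}\label{eq:psi}
\psi(a)=\sqrt{aVL}+aL+\|P_*-\Theta\|_1 .
\end{equation}
Expectations are taken over $A$ and over the randomization of the procedure.

\subsection{The Hellinger Error}

\begin{thm}\label{th:hel}
For every $P_*$ and every $\Theta$,
\[
\EE\,\Hel^2(\hat P,P_*)\le CL\,\psi(nm).
\]
\end{thm}

The bound involves neither $K$ nor the community sizes. Its proof uses only (T1) and (T2). The point
is that, after truncation at $1/N$ and a shift, $\ln\Lambda$ has at most $m$ nonzero entries in each row.

Theorem~\ref{th:hel} determines, up to a logarithmic factor, how many edges are needed for consistency.
However, it gives a relative $\ell_1$ error of the order $(nm/V)^{1/4}$ rather than $(nm/V)^{1/2}$.

\subsection{The $\ell_1$ Error}

The switch tests restore the correct exponent. The following is the main result of the paper.

\begin{thm}\label{th:l1}
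For every $P_*$ and every $\Theta$,
\[
\EE\|\hat P-P_*\|_1\le CL\,\min\big\{\kappa\,\psi(nm+KD),\ \ \psi(nm^2)\big\}.
\]
\end{thm}

\begin{cor}\label{cor:main}
Let $P_*$ be of the form \eqref{eq:pabm}, and let $\varepsilon=(nmL^3/V)^{1/2}\le1$. Then
\eqref{eq:intro} holds, with $\beta$ defined in \eqref{eq:beta}.

Suppose, in addition, that the nonzero entries of $P_*$ are at least $\varpi$. Then the sets
$\{e:\hat P_e>\varpi/4\}$ and $\{e:(P_*)_e>0\}$ differ, in expectation, by at most
$C\varepsilon V/\varpi$ pairs.
\end{cor}

When the nonzero probabilities are of the order $\varpi$, the ratio $V/\varpi$ is of the order of their
number. The pattern of structural zeros is then recovered with relative error $O(\varepsilon)$, without
knowledge of the communities.

\subsection{Optimality}

A standard argument shows that no estimator, efficient or not, can do substantially better.

\begin{thm}\label{th:lower}
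Let $K$ be an even divisor of $n$, let $1\le m\le K/2$ be an integer, and let $0<v\le n^2m/(4K)$. Let
$\mathcal P$ be the set of matrices \eqref{eq:pabm} with $K$ communities of equal size, at most $m$
nonzero entries in each row of $\Lambda$, $\kappa\le3$, and $v/2\le V\le3v/2$. Then
\[
\inf_{\tilde P}\ \sup_{P_*\in\mathcal P}\ \EE\|\tilde P-P_*\|_1\ge C^{-1}\min\big\{v,\sqrt{nmv}\big\},
\]
where the infimum is over all estimators.
\end{thm}

On this class, for $v\ge2nmL^3$, the risk of $\hat P$ is within a factor $CL^{3/2}$ of the lower bound.
The same is true on the larger classes obtained by bounding $\kappa$ and $\beta$ by constants, or by
bounding only $m$. Over these classes, estimation in $\ell_1$ has no statistical--computational gap
beyond logarithmic factors.

\begin{rem}
{\bf Comparison with penalized least squares.} By the Cauchy--Schwarz inequality, \eqref{eq:npr} implies
an $\ell_1$ error of at most $Cn\sqrt{nmL}$. Up to logarithmic factors, this is $\sqrt{nmV}$ with $V$
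replaced by $n^2$. On the classes above, the efficient estimator matches this bound for dense networks
and improves on it when $V\ll n^2/L^2$.
\end{rem}

\begin{rem}
{\bf What is not proved.} Our optimal rates are in $\ell_1$. We do not obtain the Frobenius rate
\eqref{eq:npr}. If both $m$ and $\kappa\sqrt\beta$ are large, the threshold for consistency is still
sharp up to logarithmic factors, but the upper and lower bounds on the error do not match. The bounds
use $nm$, which exceeds $|J|$ in order when a few nodes are active in unusually many communities.
Finally, $\hat P$ need not be of the form \eqref{eq:pabm}, and the running time is a polynomial of high
degree. We do not propose the procedure for practical use.
\end{rem}

%=====================================================================
\appendix
\section{Proofs}\label{sec:app}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

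\subsection{Preliminaries}

The two runs of the procedure have the same law, so it suffices to bound the errors on $H$. Since
$N\ge6$,
\begin{equation}\label{eq:sizes}
\frac12\le\frac T{|H|}\le1,\qquad |H|\le|U_t|\le N\le3T .
\end{equation}

Let $\calF_t$ be generated by $Q_t$ and by $(e_u,A_{e_u},Q_u)$, $u<t$. Given $\calF_t$, the ordering of
$U_t$ is uniform. The variables $A_e$, $e\in U_t$, are independent of this ordering and retain their
original law.

For arrays $\phi_t=(\phi_{t,e})_{e\in U_t}$ that are $\calF_t$-measurable, write
\[
\av{\phi}=\EE\sum_{t\le T}\frac1{|U_t|}\sum_{e\in U_t}\phi_{t,e},\qquad
\bar\phi=\frac1T\sum_{t\le T}\phi_t1_H .
\]
Then $\av{(Q-P_*)\phi}=\EE\sum_t\Delta_t\phi_{t,e_t}$. By \eqref{eq:sizes},
\begin{align}
\av{(Q-\Theta)\phi}&\le\EE\sum_t\Delta_t\phi_{t,e_t}+\|P_*-\Theta\|_1 &&\text{if } |\phi|\le1,\label{eq:transfer}\\
\EE\|\bar\phi\|_1&\le3\av{\phi}&&\text{if }\phi\ge0.\label{eq:avg}
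\end{align}

We record what the popularity test provides. Let $f\in[-1,1]^{n\times K}$ be a possibly random matrix
that vanishes outside $J$, and put $f^+_{ij}=f_{i,c_j}+f_{j,c_i}$. For $l\le K$, let $x_l\in\RR^{2n}$ be
the concatenation of the $l$-th columns of $m^{-1/4}f$ and $m^{1/4}Z$. For the test (T2),
\[
\sum_l x_l^\top M_ex_l=2f^+_e,\qquad \sum_l\|x_l\|^2\le2n\sqrt m,\qquad \sum_l\|M_ex_l\|^2\le4\sqrt m .
\]
Hence Lemma~\ref{lem:test} gives
\begin{equation}\label{eq:pop}
\EE\sum_t\Delta_tf^+_{e_t}\le C\big(\sqrt{nmVL}+nmL\big).
\end{equation}

\subsection{Proof of Theorem~\ref{th:hel}}

Let $\tilde\Lambda=\max(\Lambda,1/N)$ entrywise, and let $\tilde\Theta$ be the corresponding matrix
\eqref{eq:pabm}. Then $0\le\tilde\Theta-\Theta\le1/N$. The matrix $f=-\ln(N\tilde\Lambda)/\ln N$ has
entries in $[-1,0]$ and vanishes outside $J$. Also,
\[
\ln(Q_t/\tilde\Theta)=\ln(N^2Q_t)+f^+\ln N,\qquad |\ln(Q_t/\tilde\Theta)|\le2\ln N .
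\]
Apply Lemma~\ref{lem:test}, with $B=b=1$, to the second scalar test. Together with \eqref{eq:pop} and
\eqref{eq:transfer}, this yields
\[
\av{(Q-\Theta)\ln(Q/\tilde\Theta)}\le CL\,\psi(nm).
\]

Put $\chi_t=(\sqrt{Q_t}-\sqrt\Theta)^2$. Since $(x-y)\ln(x/y)\ge4(\sqrt x-\sqrt y)^2$ for $x,y>0$,
\[
\chi_t\le2\big(\sqrt{Q_t}-\tilde\Theta^{1/2}\big)^2+\frac2N
\le\frac12(Q_t-\Theta)\ln(Q_t/\tilde\Theta)+\frac{2+\ln N}{N}.
\]
Therefore,
\begin{equation}\label{eq:chi}
\av{\chi}\le CL\,\psi(nm).
\end{equation}
The function $x\mapsto(\sqrt x-\sqrt y)^2$ is convex, so $(\bar Q^{1/2}-\Theta^{1/2})^2\le\bar\chi$ on $H$.
The theorem follows from \eqref{eq:avg}, \eqref{eq:chi} and $\Hel^2(P_*,\Theta)\le\|P_*-\Theta\|_1$. \qed

\subsection{Proof of Theorem~\ref{th:l1}}

{\bf Overview.} We write $Q_t\approx\Theta(1+h_t)$. The remainder is of second order, so \eqref{eq:chi}
already bounds it at the desired rate. The switch tests show that $\Box h_t$ is small on squares inside
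the blocks of $\Theta$. The popularity test shows that $\Theta\bar h$ has small row and column sums in
these blocks. Lemma~\ref{lem:poinc} in Section~\ref{sec:suppl} converts the two facts into a bound on
$\|\Theta\bar h\|_1$.

\medskip\noindent\underline{Linearization.}
Let $r$ be the power of two in $[2D,4D)$. Fix $t$ and omit it from the notation. Call $e\in U$
\emph{good} if $e\in G_r$ and $1/2\le\Theta_e/Q_e\le2$, and \emph{bad} otherwise. Define
\[
(h_e,\xi_e)=
\begin{cases}
\big(\ln(Q_e/\Theta_e),\ \Theta_e\ln^2(Q_e/\Theta_e)\big)&\text{if $e$ is good},\\
\big(0,\ Q_e+\Theta_e\big)&\text{if $e$ is bad}.
\end{cases}
\]
Then $|h|\le1$. Since $|\exp(x)-1-x|\le x^2$ for $|x|\le1$,
\begin{equation}\label{eq:lin}
|Q-\Theta-\Theta h|\le\xi .
\end{equation}

We have $\xi_e\le C\chi_e$ if $e$ is good, and also if $\Theta_e/Q_e\notin[1/2,2]$. Every remaining pair
$e$ satisfies $0<\Theta_e\le2Q_e$, and one of its endpoints, say $i$, does not rank it among the first $r$.
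At least $r-D\ge D$ of the pairs that $i$ ranks ahead of $e$ have $\Theta=0$. For each such pair $e'$, we
have $\chi_{e'}=Q_{e'}\ge Q_e$. Hence
\[
\xi_e\le3Q_e\le\frac3D\sum_{e'\in U:\ i\in e'}\chi_{e'}.
\]
At most $D$ pairs $e$ are charged to node $i$ in this way. Thus $\sum_U\xi_e\le C\sum_U\chi_e$, and
\eqref{eq:chi} gives
\begin{equation}\label{eq:xi}
\av{\xi}\le CL\,\psi(nm).
\end{equation}

\medskip\noindent\underline{Aligned squares.}
Call a square $q=(i,j,i',j')$ \emph{aligned} if $c_i=c_{i'}$ and $c_j=c_{j'}$. Sums over $q$ below run
over the aligned squares in $U$. With the convention $0/0=0$, put
\[
w(q)=\frac{\Theta_{ij}\Theta_{i'j'}}{\mu_{c_ic_j}},\qquad \nu(q)=\frac1{n_{c_i}n_{c_j}},\qquad
W_U(h)=\sum_q w(q)\,|\Box h(q)| .
\]
By \eqref{eq:switch}, both weights are invariant under the exchanges $i\leftrightarrow i'$ and
$j\leftrightarrow j'$. These exchanges move any side into the position $\{i,j\}$. Consequently, by
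\eqref{eq:params}, for every array $\phi\ge0$,
\begin{equation}\label{eq:weights}
w(q)\le\kappa\,\nu(q)\min_{e\in q}\Theta_e,\qquad
\sum_qw(q)\sum_{e\in q}\phi_e\le8\sum_{e\in U}\Theta_e\phi_e,\qquad
\sum_q\nu(q)\sum_{e\in q}\phi_e\le8\sum_{e\in U}\phi_e .
\end{equation}
Furthermore, if a function $a(q)$ changes sign under each of the two exchanges, then, for every array $z$,
\begin{equation}\label{eq:sym}
\sum_q a(q)\,z_{ij}=\frac14\sum_q a(q)\,\Box z(q).
\end{equation}

\medskip\noindent\underline{An upper bound for $W$ from the node switch test.}
Let $u_i\in\RR^n$ be the uniform probability vector on $\calN_{c_i}$. Let $x$ be the concatenation of
$u_1,\ldots,u_n$, so that
\[
\|x\|^2=\sum_i1/n_{c_i}=K .
\]
Put $\tau_{ij}=u_i^\top\Sigma_{ij}u_j\in[-1,1]$, with $\Sigma_{ij}$ taken from the test (T3) with our
value of $r$. Then $x^\top M_ex=2\tau_e/r$. Each of the vectors $\Sigma_{ij}u_j$ and $\Sigma_{ij}^\top u_i$
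has at most $r$ nonzero entries, all in $[-1,1]$. Hence $\|M_ex\|^2\le2/r$. Lemma~\ref{lem:test} and
\eqref{eq:transfer} give
\begin{equation}\label{eq:t3}
\av{(Q-\Theta)\tau}\le Cr\big(\sqrt{KVL/r}+KL\big)+\|P_*-\Theta\|_1\le C\psi(KD).
\end{equation}

We now bound the left side from below. Let $z=1-\Theta/Q$. By \eqref{eq:sym},
\begin{equation}\label{eq:t3sym}
\sum_{e\in U}(Q_e-\Theta_e)\tau_e=\frac12\sum_q\nu(q)\,\omega_r(q)\,z_{ij}
=\frac18\sum_q\nu(q)\,\omega_r(q)\,\Box z(q).
\end{equation}
We claim that every aligned square satisfies
\begin{equation}\label{eq:key}
\omega_r(q)\,\Box z(q)\ \ge\ \frac12\,|\Box h(q)|\min_{e\in q}\Theta_e-6\sum_{e\in q}\xi_e .
\end{equation}

Suppose first that all sides are good. By \eqref{eq:switch}, $\Box\ln\Theta\,(q)=0$, so
$\Box h(q)=\Box\ln Q\,(q)$. Therefore,
\[
\omega_r(q)\,\Box h(q)=|\Box h(q)|\min_{e\in q}Q_e\ge\frac12|\Box h(q)|\min_{e\in q}\Theta_e .
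\]
On each side, $z_e=1-\exp(-h_e)$, so $|\omega_r(q)|\,|z_e-h_e|\le Q_eh_e^2\le2\xi_e$. This proves
\eqref{eq:key} in the first case.

Suppose next that some side $e_0$ is bad. For a bad side $e$, we have
$|\omega_r(q)z_e|\le|Q_e-\Theta_e|\le\xi_e$. For a good side $e$, we have $|z_e|\le1$, so
$|\omega_r(q)z_e|\le Q_{e_0}\le\xi_{e_0}$. Finally, $|\Box h(q)|\min_{e\in q}\Theta_e\le4\xi_{e_0}$.
Hence \eqref{eq:key} holds in this case too.

Insert \eqref{eq:key} into \eqref{eq:t3sym} and use \eqref{eq:weights}. We obtain
\begin{equation}\label{eq:W3}
\kappa^{-1}W_U(h)\le16\sum_{e\in U}(Q_e-\Theta_e)\tau_e+C\sum_{e\in U}\xi_e .
\end{equation}

\medskip\noindent\underline{An upper bound for $W$ from the edge switch test.}
Define $u'_i\in\RR^{n^2}$ by
\[
u'_i(i',j')=\II(c_{i'}=c_i)\ \II(\Lambda_{i,c_{j'}}>0)\ \big(\Theta_{i'j'}/\mu_{c_{i'}c_{j'}}\big)^{1/2}.
\]
Each community in which $i$ is active contributes at most one to $\|u'_i\|^2$, so $\|u'_i\|^2\le m$. Let
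$x'$ be the concatenation of $u'_1,\ldots,u'_n$. For the test (T4), we have $\|x'\|^2\le nm$,
$\|M_ex'\|^2\le2m$ and $x'^\top M_ex'=2\tau'_e$, where
\[
\tau'_{ij}=\II(\Theta_{ij}>0)\sum_{i'\in\calN_{c_i}}\ \sum_{j'\in\calN_{c_j}}
\frac{\Theta_{i'j'}}{\mu_{c_ic_j}}\ \sigma(i,j,i',j')\ \in[-1,1].
\]
Lemma~\ref{lem:test} and \eqref{eq:transfer} give
\begin{equation}\label{eq:t4}
\av{(Q-\Theta)\tau'}\le C\psi(nm^2).
\end{equation}

By \eqref{eq:lin} and \eqref{eq:sym},
\[
\sum_{e\in U}(Q_e-\Theta_e)\tau'_e+\sum_{e\in U}\xi_e\ \ge\ \sum_{e\in U}\Theta_eh_e\tau'_e
=\frac18\sum_qw(q)\,\sigma(q)\,\Box h(q).
\]
If all sides of $q$ are good, then $\sigma\,\Box h=|\Box h|$, as above. Otherwise,
$\sigma\,\Box h\ge|\Box h|-8$. By \eqref{eq:weights}, the squares with a bad side have total weight $w$
at most $8\sum_U\xi_e$. Hence
\begin{equation}\label{eq:W4}
W_U(h)\le8\sum_{e\in U}(Q_e-\Theta_e)\tau'_e+C\sum_{e\in U}\xi_e .
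\end{equation}

Now restore the index $t$. The functional $W_H$ is convex, and $H\subseteq U_t$. By \eqref{eq:sizes},
\[
W_H(\bar h)\le\frac1T\sum_tW_{U_t}(h_t)\le3\sum_t\frac{W_{U_t}(h_t)}{|U_t|}.
\]
Combining this with \eqref{eq:xi}, \eqref{eq:t3}, \eqref{eq:W3}, \eqref{eq:t4} and \eqref{eq:W4}, we arrive at
\begin{equation}\label{eq:Wfinal}
\EE\,W_H(\bar h)\le CL\min\big\{\kappa\,\psi(nm+KD),\ \psi(nm^2)\big\}.
\end{equation}

\medskip\noindent\underline{An upper bound for the row sums.}
Define the linear map $R:\RR^{\calE}\to\RR^J$ by
\begin{equation}\label{eq:R}
(Ry)_{i,l}=\sum_{j\in\calN_l\setminus\{i\}}y_{ij},\qquad(i,l)\in J .
\end{equation}
Each pair enters at most two coordinates of $Ry$. Consider
\[
y=\sum_t\Delta_t1_{\{e_t\}},\qquad y'=\sum_t\frac{(Q_t-P_*)1_{U_t}}{|U_t|},\qquad
y''=\sum_t\frac{(Q_t-P_*)1_H}{|H|}.
\]
Taking $f=\sign(Ry)$ on $J$ in \eqref{eq:pop} gives $\EE\|Ry\|_1\le C\psi(nm)$.

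The terms of $y-y'$ are martingale differences. Hence, by \eqref{eq:mass},
\[
\EE\|R(y-y')\|^2\le2\,\EE\sum_t\Delta_t^2\le C(V+L).
\]

Given $\calF_t$, the set $H$ is a uniform random subset of $U_t$ of fixed size. The variance of the mean
of a sample drawn without replacement is at most the population second moment divided by the sample
size. Apply this to each coordinate and each $t$, and use the Cauchy--Schwarz inequality in $t$. We obtain
\[
\EE\|R(y'-y'')\|^2\le\frac{2T}{|H|}\av{(Q-P_*)^2}\le2\av{Q+P_*}\le C(V+L).
\]

Since $|J|\le nm$, the last two bounds imply $\EE\|R(y-y'')\|_1\le C\sqrt{nm(V+L)}$. Thus
$\EE\|Ry''\|_1\le C\psi(nm)$. Note that $y''=(T/|H|)(\bar Q-P_*)1_H$. By \eqref{eq:sizes}, \eqref{eq:avg},
\eqref{eq:lin} and \eqref{eq:xi},
\begin{equation}\label{eq:Rfinal}
\EE\|R(\Theta\bar h)\|_1\le2\,\EE\|Ry''\|_1+2\|P_*-\Theta\|_1+2\,\EE\|\bar\xi\|_1\le CL\,\psi(nm).
\end{equation}

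\medskip\noindent\underline{Completion of the proof.}
Apply Lemma~\ref{lem:poinc} to $\bar h$. Together with \eqref{eq:lin}, it gives
\[
\|(\bar Q-P_*)1_H\|_1\le\|P_*-\Theta\|_1+\|\bar\xi\|_1+C\big(W_H(\bar h)+\|R(\Theta\bar h)\|_1+\zeta\big).
\]
Since $\|\Theta\|_1\le V+\|P_*-\Theta\|_1$, we have $\EE\zeta\le C\psi(nm)$. Take expectations and use
\eqref{eq:avg}, \eqref{eq:xi}, \eqref{eq:Wfinal} and \eqref{eq:Rfinal}. \qed

\subsection{Proofs of Corollary~\ref{cor:main} and Theorem~\ref{th:lower}}

{\bf Proof of Corollary~\ref{cor:main}.} Take $\Theta=P_*$. For $a\ge1$,
\[
L\,\psi(a\,nm)\le V\big(\sqrt a\,\varepsilon+a\,\varepsilon^2\big).
\]
Hence Theorem~\ref{th:hel} gives $\EE\,\Hel^2(\hat P,P_*)\le CV\varepsilon$. The first term of
\eqref{eq:intro} now follows from the inequality
$\|\hat P-P_*\|_1\le\Hel^2(\hat P,P_*)+2\sqrt V\,\Hel(\hat P,P_*)$.

For the other two terms, use Theorem~\ref{th:l1} with $a=m$ and, by \eqref{eq:beta}, with $a=2\beta$. If
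$\sqrt a\,\varepsilon\le1$, the quadratic term is dominated by the linear one. If $\sqrt a\,\varepsilon>1$,
the required bound already follows from the first term.

Finally, each misclassified pair contributes at least $\varpi/4$ to $\Hel^2(\hat P,P_*)$. \qed

\medskip\noindent
{\bf Proof of Theorem~\ref{th:lower}.} We use Assouad's method \citep[see][]{T09}. Let $n_0=n/K$ and
\[
\rho=\frac{2v}{nmn_0}\le\frac12,\qquad \delta=\min\Big\{\frac12,\ \frac1{8\sqrt{n_0\rho}}\Big\}.
\]
Call half of the communities left and the other half right. Fix an $m$-regular bipartite graph between
the two halves. For each edge $(k,l)$ of this graph, with $k$ on the left, set
$\Lambda_{i,l}=\rho(1+\delta s_{i,l})$ for $i\in\calN_k$, and $\Lambda_{j,k}=1$ for $j\in\calN_l$. Here
$s_{i,l}\in\{-1,1\}$, and all other entries of $\Lambda$ are zero. Every choice of the $nm/2$ signs gives
a matrix in $\mathcal P$.

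Each sign governs its own set of $n_0$ pairs. Flipping it changes the matrix by $2n_0\rho\delta$ in
$\ell_1$. The Kullback--Leibler divergence between the two laws is at most
$n_0(2\rho\delta)^2/(\rho/8)\le1/2$, so their total variation distance is at most $1/2$. Under uniform
random signs, the expected error on these $n_0$ pairs is therefore at least $n_0\rho\delta/2$. Summing
over the signs gives the lower bound $v\delta/2\ge C^{-1}\min\{v,\sqrt{nmv}\}$. \qed

\subsection{Proofs of Lemmas~\ref{lem:pot} and~\ref{lem:test}}

{\bf Proof of Lemma~\ref{lem:pot}.} Step 2 is online gradient descent \citep{Z03}. Fix $t$, $e\in U_t$ and
$p\in[1/N,1]$. Clipping does not increase the distance to $p$, so
\[
(Q^{(k+1)}_e-p)^2\le(Q^{(k)}_e-p)^2-\frac2N\,(Q^{(k)}_e-p)\,g_e(Q^{(k)})+\frac1{N^2}.
\]
Continue the recursion for one more step and sum over $k\le N^2$. This shows that the average of
$(Q^{(k)}_e-p)g_e(Q^{(k)})$ over $k$ is at most $1/N$. For every $p\in[0,1]$, it is therefore at most $2/N$.

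Take $p=(P_*)_e$ and average over $e\in U_t$. Given the first $t-1$ rounds, the conditional expectation
of $\Delta_tg_{e_t}(Q_t)$ is then at most $2/N$.

We have $\exp(x-x^2)\le1+x$ for $|x|\le1/2$, and the norm of $Y_t$ is at most $1/2$. By the
Golden--Thompson inequality,
\[
\Tr\exp(S_t)\le\Tr\big[\exp(S_{t-1})(I+Y_t)\big]=\big(1+\Delta_tg_{e_t}(Q_t)\big)\,\Tr\exp(S_{t-1}).
\]
Consequently, $\EE\,\Tr\exp(S_T)\le Cn^3L\,(1+2/N)^T\le Cn^3L$. Put $\lambda=\ln(1+\Tr\exp(S_T))$. Then
$S_T\preceq\lambda I$, and $\EE\lambda\le CL$ by Jensen's inequality.

Next, $\Delta_t^2\le Q_{t,e_t}+A_{e_t}$. The block of $S_T$ for the test $M_e=1$ and $\theta=1/2$ gives
\[
\lambda\ge\sum_t\Big(\frac{\Delta_t}2-\frac{\Delta_t^2}4\Big)\ge\frac14\sum_tQ_{t,e_t}-\frac34\sum_tA_{e_t}.
\]
Since $\EE\sum_tA_{e_t}\le V$, inequality \eqref{eq:mass} follows. \qed

\medskip
Exact real arithmetic is not needed. Rounding $g$ with error at most $1/N$ replaces $2/N$ by $3/N$ in
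this proof. Rounding the second scalar test with error at most $1/N$, within $[0,1]$, adds at most one to
the bound for that test. The procedure can therefore be carried out with polynomially many bit operations.

\medskip\noindent
{\bf Proof of Lemma~\ref{lem:test}.} Since the tests have norm at most one, we may assume $b\le B$. For
each admissible $\theta$, evaluate the corresponding block of $S_T\preceq\lambda I$ on each $x_k$ and sum
over $k$. This gives, for every outcome,
\[
\sum_t\Delta_t\sum_kx_k^\top M_{e_t}(Q_t,U_t)x_k\le\theta b\sum_t\Delta_t^2+\frac{\lambda B}\theta .
\]
By Lemma~\ref{lem:pot}, the expectation of the right side is at most $C\{\theta b(V+L)+BL/\theta\}$. The number
\[
\theta_*=\min\Big\{\frac12,\ \Big(\frac{BL}{b(V+L)}\Big)^{1/2}\Big\}
\]
is at least $1/n$, so some admissible $\theta$ lies in $[\theta_*/2,\theta_*]$. For this $\theta$, the bound
is at most $C\{\sqrt{Bb(V+L)L}+BL\}$. Since $b\le B$, the lemma follows. \qed

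\subsection{A Supplementary Lemma}\label{sec:suppl}

\begin{lem}\label{lem:poinc}
Let $H$ be a uniform random subset of $\calE$ of fixed size $pN$, where $p\ge1/2$. There is a random
variable $\zeta$, depending only on $H$ and the representation of $\Theta$, such that
$\EE\zeta\le C(n+\sqrt{|J|\,\|\Theta\|_1L})$ and
\[
\|\Theta h\|_1\le C\big(W_H(h)+\|R(\Theta h)\|_1+\zeta\big)
\]
simultaneously for all $h\in[-1,1]^{\calE}$ that vanish outside $H$.
\end{lem}

\noindent{\bf Proof.} Let $\eta=1_H$, and set $\eta$ and $h$ to zero on the diagonal. For an ordered pair
$(k,l)$ with $\mu_{kl}>0$, define
\[
\zeta_{kl}=\max_{|a_i|,|b_j|\le1}\Big|\sum_{i\in\calN_k}\sum_{j\in\calN_l}\Theta_{ij}(\eta_{ij}-p)\,a_ib_j\Big|,
\qquad \zeta=\sum_{k,l}\zeta_{kl}.
\]

Fix such a pair. Draw $i,i'\in\calN_k$ with probabilities proportional to $\Lambda^{(k,l)}$, and
$j,j'\in\calN_l$ with probabilities proportional to $\Lambda^{(l,k)}$, all independently. Denote the
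expectation over these draws by $\mathsf E$. The pair $(i,j)$ has law $\Theta_{ij}/\mu_{kl}$. With
$s=\sign(h)$, consider
\[
I_{kl}=\mathsf E\big[s_{ij}\,\eta_{ij'}\,\eta_{i'j}\,\eta_{i'j'}\,(h_{ij}-h_{ij'}-h_{i'j}+h_{i'j'})\big].
\]
The integrand vanishes unless $(i,j,i',j')$ is a square in $H$. Hence
$\sum_{k,l}\mu_{kl}|I_{kl}|\le W_H(h)$. Since $\eta h=h$,
\[
I_{kl}=\mathsf E\big[|h_{ij}|\eta_{ij'}\eta_{i'j}\eta_{i'j'}\big]
-\mathsf E\big[s_{ij}h_{ij'}\eta_{i'j}\eta_{i'j'}\big]
-\mathsf E\big[s_{ij}h_{i'j}\eta_{ij'}\eta_{i'j'}\big]
+\mathsf E\big[s_{ij}h_{i'j'}\eta_{ij'}\eta_{i'j}\big].
\]

We replace the nine factors $\eta$ by $p$, one at a time, as in the counting lemma of \citet{LS06}. To
replace a factor, condition on the two indices that do not appear in it. The other three factors are
bounded by one, and each depends on at most one of the two free indices. Each replacement therefore costs
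at most $\zeta_{kl}/\mu_{kl}$. We obtain
\[
p^3\,\mathsf E|h_{ij}|\le|I_{kl}|+2\,\mathsf E_i|\mathsf E_jh_{ij}|+\mathsf E_j|\mathsf E_ih_{ij}|+9\,\zeta_{kl}/\mu_{kl}.
\]
Observe that $\mu_{kl}\,\mathsf E_i|\mathsf E_jh_{ij}|=\sum_{i\in\calN_k}|\sum_{j\in\calN_l}\Theta_{ij}h_{ij}|$.
The inner sum vanishes unless $(i,l)\in J$. Multiplying by $\mu_{kl}$ and summing over $(k,l)$ gives
\[
2p^3\|\Theta h\|_1\le W_H(h)+3\|R(\Theta h)\|_1+9\zeta .
\]

It remains to bound $\EE\zeta$. The terms with $i=j$ contribute at most $n$ in total. Let $d_{kl}\ge2$ be
the number of nonzero entries of $\Lambda^{(k,l)}$ plus that of $\Lambda^{(l,k)}$. Let $\mu'_{kl}$ be the
sum of $\Theta_e$ over the pairs $e\in\calE$ that join $\calN_k$ and $\calN_l$.

The maximum defining $\zeta_{kl}$ may be taken over $2^{d_{kl}}$ choices of signs. For each choice, the
off-diagonal part of the sum has the form $X=\sum_e\gamma_e(\eta_e-p)$, with $|\gamma_e|\le2\Theta_e$ on the
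pairs of the block. Thus $\sum_e\gamma_e^2\le4\mu'_{kl}$.

The law of $\eta$ is that of independent Bernoulli$(p)$ variables conditioned on their sum being $pN$.
This value is the mode of the sum, so it has probability at least $1/(N+1)$. By Hoeffding's lemma,
$\EE\exp(xX)\le(N+1)\exp(x^2\mu'_{kl}/2)$ for all real $x$. The usual maximal inequality gives
$\EE\max|X|\le C(\mu'_{kl}d_{kl}L)^{1/2}$.

Finally, $\sum_{k,l}\mu'_{kl}\le2\|\Theta\|_1$ and $\sum_{k,l}d_{kl}\le2|J|$. The Cauchy--Schwarz inequality
completes the proof. \qed

%=====================================================================
\end{document}
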